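# Minimax Constraint Violation for Anytime Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an anytime algorithm for online convex optimization with adversarial constraints whose cumulative constraint violation (CCV) grows at most logarithmically in time. On a $d$-dimensional decision set, it has $O(\sqrt t)$ regret, with no dependence on $d$, and

$$\mathrm{CCV}_t=O\Big(\min\Big\{\sqrt{t\log t},\ \sqrt d\,\log t,\ d\,(\log t)^{\frac{d-1}{d+1}}\Big\}\Big).$$

At this regret level, the best earlier bounds for a horizon $T$ were $O(T^{1/3})$ in the plane, $O(\sqrt T)$ in higher fixed dimensions, and $O(\sqrt T\log T)$ uniformly over dimensions. Our first bound needs only one projected gradient step per round.

We also prove lower bounds, which hold for randomized policies that know $T$ and have regret $T^\beta$ for any fixed $\beta<1$. Under $O(\sqrt T)$ regret, the minimax CCV is therefore $\Theta_d((\log T)^{(d-1)/(d+1)})$ for each fixed $d$, and $\Theta(\min\{\sqrt{T\log T},\sqrt d\log T\})$ for all $d\ge 32\log\log T$.

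## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner commits to an action and then sees a convex cost and a convex constraint. It is judged by its regret against the best action satisfying all the constraints, and by its cumulative constraint violation (CCV). A policy is *anytime* if its guarantees hold on every round without knowledge of the horizon.

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV for a known horizon $T$. Sarkar and Sinha (2025, Theorem 4.2) gave an anytime version. For $G$-Lipschitz functions on a set of diameter $D$, their policy satisfies

$$\mathrm{Regret}_t\le 2GD(\sqrt t+1),\qquad \mathrm{CCV}_t=O\big(GD\sqrt t\,(\log t)^{3/2}\log\log t\big).$$

These rates are called optimal because of an $\Omega(\sqrt T)$ lower bound of Sinha and Vaze (2024). That bound leaves the logarithmic factors open, and its instance has dimension of order $T$. In every fixed dimension $d\ge2$, the CCV bounds known to be compatible with $O(\sqrt T)$ regret are still polynomial in $T$. How much violation does $O(\sqrt T)$ regret actually require?

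Our contributions are as follows.

- We give an anytime gradient method with regret at most $GD(2\sqrt t+1)$ and CCV at most $GD\sqrt{5t\log 5t}$ in every dimension. The sum of its *squared* violations is $O(\log t)$ (Theorem 4.1).
- We replace the gradient step by a weighted centroid. The regret bound is unchanged, but only $O(d\log t)$ rounds have a non-negligible violation. The CCV becomes $O(\sqrt d\log t)$, and also $O(d(\log t)^{(d-1)/(d+1)})$ (Theorem 5.2).
- We prove matching lower bounds for fixed $d$ and for all $d\ge32\log\log T$ (Theorem 6.1). In particular, no policy has both $O(\sqrt T)$ regret and $O(\sqrt T)$ CCV with constants independent of the dimension.

| Dimension | Best earlier CCV with $O(\sqrt T)$ regret | This paper (anytime) |
|---|---|---|
| $d=2$ | $O(T^{1/3})$ | $\Theta((\log T)^{1/3})$ |
| fixed $d\ge3$ | $O_d(\sqrt T)$ | $\Theta_d((\log T)^{(d-1)/(d+1)})$ |
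| unrestricted | $O(\sqrt T\log T)$ | $\Theta(\sqrt{T\log T})$ |

## 2 Related Works

Guo et al. (2022) obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ CCV for adversarial constraints. The closest predecessors of this paper are Sinha and Vaze (2024) and Sarkar and Sinha (2025). From them we take the reduction to surrogate costs and the use of a regret decomposition inequality. Multipliers proportional to the current violation, and the squared violation metric, appear in Yuan and Lamperski (2018). Our gradient update also resembles the Polyak feasibility steps that Hutchinson and Alizadeh (2025) use for a fixed constraint.

Several papers exploit finite dimension. Sinha and Vaze (2025) trade $\tilde O(\sqrt{dT}+T^\beta)$ regret for $\tilde O(dT^{1-\beta})$ CCV. Vaze and Sinha (2025) project gradient steps onto the intersection of the revealed constraints. For that method, Balasundaram et al. (2026a, 2026b) prove $O(T^{1/3})$ CCV in the plane and an algorithm-specific lower bound. Sarkar and Sinha (2026) obtain $O_d(\sqrt T)$ CCV from such projections. Sarkar and Chakrabartty (2026) use nested convex body chasing to make both regret and CCV $O(\rho_d\sqrt T)$. Here $\rho_d$ is the competitive ratio of the chaser, whose optimal order is $\sqrt d$ (Chen et al., 2026).

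Our centroid method combines the classical center-of-gravity method, based on Grünbaum (1960), with weighted averaging over the decision set, as in Hazan et al. (2007). Weighted centroids were used for nested chasing by Bubeck et al. (2020).

Our lower bound uses random signs on fresh coordinates, a standard device in lower bounds for chasing and COCO. It also uses an adversary that may stop after any of logarithmically many phases. Sarkar and Chakrabartty (2026, Theorem 4.4) use such an adversary to prove a movement lower bound when constraints are revealed before the action. Finally, Aggarwal (2026) finds a $\Theta(\sqrt{T\log T})$ rate for a *signed* violation under noisy feedback. His upper bound does not control CCV, and his lower bound relies on the noise.

## 3 Problem formulation

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. By passing to its affine hull, we assume that it is a convex body, that is, it also has non-empty interior.

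On round $t$ the learner plays $x_t\in\mathcal X$. An adversary, who may see $x_t$, then reveals convex $G$-Lipschitz functions $f_t,g_t:\mathcal X\to\mathbb R$. We assume that

$$\mathcal X_t^\star=\{x\in\mathcal X: g_\tau(x)\le0\ \text{ for all }\tau\le t\}$$

is non-empty for every $t$. It may be a single point. With $z^+=\max(z,0)$, define

$$\mathrm{Regret}_t=\max_{x^\star\in\mathcal X_t^\star}\sum_{\tau=1}^t\big(f_\tau(x_\tau)-f_\tau(x^\star)\big),\qquad \mathrm{CCV}_t=\sum_{\tau=1}^t g_\tau(x_\tau)^+.$$

This regret is at least that of Sarkar and Sinha (2025), whose benchmark must satisfy future constraints as well. The symbol $\nabla$ denotes a subgradient of norm at most $G$, and logarithms are natural. Our policies observe only $\nabla f_t(x_t)$, $g_t(x_t)$ and $\nabla g_t(x_t)$.

## 4 Dimension-free anytime bounds on Regret and Constraint Violation

### 4.1 Technical Overview

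A gradient step on the cost can undo progress towards feasibility. It does so mainly when the learner's cost is below that of the feasible actions, and then the learner accumulates negative regret. This surplus can pay for smaller steps on the cost.

We therefore keep the step on the constraint at a fixed scale and shrink the step on the cost as violations occur. A violation $v$ multiplies a lower bound on the inverse step size by at least $1+v^2/4$. The regret decomposition shows that the inverse step size stays $O(t)$. Taking logarithms bounds the sum of squared violations.

### 4.2 Preliminaries: Base OCO Algorithms

**Pre-processing.** Replace $\mathcal X$ by $\mathcal X/D$, and each cost or constraint $\phi$ by $x\mapsto\phi(Dx)/(GD)$. We may thus take $G=D=1$ in the upper bound proofs and multiply regret and violations by $GD$ at the end. Write

$$v_t=g_t(x_t)^+,\qquad a_t=\nabla g_t(x_t).$$

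Since $g_t$ is non-positive somewhere on $\mathcal X$, we have $0\le v_t\le1$.

A *base algorithm* receives a number $\kappa_t$ before round $t$, where $0<\kappa_1\le\kappa_2\le\cdots$. It outputs $x_t\in\mathcal X$, and then receives a vector $h_t$ together with $v_t$ and $a_t$. We call it *admissible* if, for all $t\ge1$ and $u\in\mathcal X_t^\star$,

$$\sum_{\tau=1}^t\langle h_\tau,x_\tau-u\rangle\le 1+\frac{\kappa_t}{2}+\sum_{\tau=1}^t\frac{\|h_\tau\|^2}{2\kappa_\tau}.\tag{1}$$

Online Gradient Descent (OGD) starts anywhere in $\mathcal X$ and lets $x_{t+1}$ be the projection of $x_t-h_t/\kappa_t$ onto $\mathcal X$. It is admissible by the usual argument (Zinkevich, 2003). Projection is non-expansive, so

$$\langle h_\tau,x_\tau-u\rangle\le\frac{\kappa_\tau}{2}\big(\|x_\tau-u\|^2-\|x_{\tau+1}-u\|^2\big)+\frac{\|h_\tau\|^2}{2\kappa_\tau}.$$

The first terms on the right sum to at most $\kappa_t/2$, because $\kappa_\tau$ is non-decreasing and all distances are at most $1$.

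### 4.3 Design and Analysis of the COCO Algorithm

#### 4.3.1 Surrogate cost functions

Starting from $Q(0)=0$, define

$$\kappa_t=2\sqrt t+Q(t-1),\qquad Q(t)=Q(t-1)+\frac{\kappa_tv_t^2}{4}.\tag{2}$$

The sequence $\kappa_t$ is increasing, and $\kappa_t$ is known before round $t$. The surrogate cost is the convex function

$$\hat f_t(x)=f_t(x)+\frac{\kappa_tv_t}{2}\,g_t(x).$$

> **Algorithm 1: Anytime policy for COCO**
>
> Fix an admissible base algorithm and set $Q(0)=0$. For $t=1,2,\dots$:
> 1. Send $\kappa_t=2\sqrt t+Q(t-1)$ to the base algorithm and play its output $x_t$.
> 2. Compute $h_t=\nabla f_t(x_t)+\frac12\kappa_tv_ta_t$, a subgradient of $\hat f_t$ at $x_t$.
> 3. Send $(h_t,v_t,a_t)$ to the base algorithm and update $Q(t)$ by (2).

#### 4.3.2 The Regret Decomposition Inequality

Fix $x^\star\in\mathcal X_t^\star$ and $\tau\le t$. Since $v_\tau g_\tau(x_\tau)=v_\tau^2$ and $g_\tau(x^\star)\le0$,

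$$f_\tau(x_\tau)-f_\tau(x^\star)+\frac{\kappa_\tau v_\tau^2}{2}\le\hat f_\tau(x_\tau)-\hat f_\tau(x^\star)\le\langle h_\tau,x_\tau-x^\star\rangle.$$

Summing over $\tau$ and applying (1) gives

$$\mathrm{Regret}_t+2Q(t)\le1+\frac{\kappa_t}{2}+\sum_{\tau=1}^t\frac{\|h_\tau\|^2}{2\kappa_\tau}.$$

We have $\kappa_t/2\le\sqrt t+Q(t)/2$. Also $\|h_\tau\|^2\le2+\kappa_\tau^2v_\tau^2/2$ and $\kappa_\tau\ge2\sqrt\tau$, so

$$\sum_{\tau=1}^t\frac{\|h_\tau\|^2}{2\kappa_\tau}\le\sum_{\tau=1}^t\Big(\frac1{2\sqrt\tau}+\frac{\kappa_\tau v_\tau^2}{4}\Big)\le\sqrt t+Q(t).$$

Combining these estimates yields the decomposition

$$\mathrm{Regret}_t+\tfrac12Q(t)\le2\sqrt t+1.\tag{3}$$

As $Q(t)\ge0$, this bounds the regret. As $\mathrm{Regret}_t\ge-t$, it also gives

$$Q(t)\le2(t+2\sqrt t+1)\le8t.\tag{4}$$

On the other hand, $\kappa_\tau\ge2+Q(\tau-1)$, so (2) implies

$$2+Q(\tau)\ge\big(2+Q(\tau-1)\big)\big(1+v_\tau^2/4\big).$$

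Hence $\prod_{\tau\le t}(1+v_\tau^2/4)\le1+Q(t)/2\le5t$. For $z\in[0,1]$ we have $\log(1+z/4)\ge z/(4+z)\ge z/5$. Therefore

$$\sum_{\tau=1}^tv_\tau^2\le5\log5t.\tag{5}$$

Applying the Cauchy–Schwarz inequality to (5) and undoing the scaling proves our first theorem.

**Theorem 4.1.** *With any admissible base algorithm, and in particular with OGD, Algorithm 1 satisfies for every $t\ge1$*

$$\mathrm{Regret}_t\le GD(2\sqrt t+1),\qquad \mathrm{CCV}_t\le GD\sqrt{5t\log5t},$$

$$\sum_{\tau=1}^t\big(g_\tau(x_\tau)^+\big)^2\le5G^2D^2\log5t.$$

**Remark 4.2.** With OGD, each round takes one projection onto $\mathcal X$, as in Sarkar and Sinha (2025). The regret bound is no larger than theirs, and the CCV bound is smaller by a factor of order $\log t\,\log\log t$.

## 5 Extension to Logarithmic Violation Bounds

By (5), a large CCV can only come from many small violations. We now construct an admissible base algorithm under which violations are rare.

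### 5.1 A base algorithm with few violations

By Jung's theorem, a set of diameter $1$ in $\mathbb R^d$ lies in a ball of radius $1/\sqrt2$. We translate $\mathcal X$ so that $\|u\|^2\le1/2$ on it. The algorithm maintains a convex body $S_t$ of candidate actions and the quadratic

$$V_t(u)=1+\kappa_t\|u\|^2+\sum_{\tau<t}\Big(\langle h_\tau,u-x_\tau\rangle+\frac{\|h_\tau\|^2}{2\kappa_\tau}\Big).\tag{6}$$

The value $V_t(u)$ measures the unused regret allowance against $u$. Candidates with little allowance left receive more weight.

> **Algorithm 2: Centroid**
>
> Set $S_1=\mathcal X$. For $t=1,2,\dots$:
> 1. Receive $\kappa_t$ and output
> $$x_t=\frac{\int_{S_t}u\,V_t(u)^{-(d+2)}\,du}{\int_{S_t}V_t(u)^{-(d+2)}\,du}.$$
> 2. Receive $(h_t,v_t,a_t)$ and set $\delta_t=(v_t-t^{-2})^+$.
> 3. If $\delta_t>0$, make a *cut*: $S_{t+1}=\{u\in S_t:\langle a_t,u-x_t\rangle\le-\delta_t\}$. Otherwise set $S_{t+1}=S_t$.

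The analysis uses the potential $\int_{S_t}V_t^{-(d+1)}$. It never increases, and each cut reduces it by a constant factor.

The negative power serves two purposes. The integral diverges if the allowance reaches zero at even one candidate, which gives a regret bound with no dimension term. The weights also decay only polynomially when the regret is very negative, which leaves room for only $O(d\log t)$ cuts.

**Theorem 5.1.** *Centroid is well defined and admissible. Each $S_t$ is a convex body containing $x_t$. The number $M_t$ of cuts in the first $t$ rounds satisfies*

$$(1-1/e)^{M_t/2}\ge t^{-2d}\Big(\max_{u\in\mathcal X}V_{t+1}(u)\Big)^{-(d+1)}.\tag{7}$$

The proof is in Appendix B.

### 5.2 From the number of cuts to the CCV

Run Algorithm 1 with Centroid. By (4), $\kappa_{t+1}\le2\sqrt{t+1}+8t\le11t$. Since $\kappa_\tau\ge2$, we have $\|h_\tau\|\le1+\kappa_\tau/2\le\kappa_\tau$. Thus, on $\mathcal X$,

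$$V_{t+1}\le1+\tfrac12\kappa_{t+1}+\tfrac32t\kappa_{t+1}\le1+22t^2\le(5t)^2.$$

Substituting in (7), and using $-\log(1-1/e)>0.45$, we get

$$M_t\le\frac{2(4d+2)}{0.45}\log5t\le27\,d\log5t.\tag{8}$$

Since $v_\tau\le\tau^{-2}+\delta_\tau$, we have $\mathrm{CCV}_t\le2+\sum_{\tau\le t}\delta_\tau$. The last sum has $M_t$ non-zero terms, and we bound it in two ways.

First, $\delta_\tau\le v_\tau$, so (5), (8) and Cauchy–Schwarz give

$$\sum_{\tau\le t}\delta_\tau\le\sqrt{5M_t\log5t}\le12\sqrt d\,\log5t.$$

Second, suppose that round $\tau$ has a cut. Every later action $x_s$ lies in $S_{\tau+1}$, so $\langle a_\tau,x_s-x_\tau\rangle\le-\delta_\tau$. In particular $a_\tau\ne0$. The packing bound of Lemma A.3, applied to the rounds with cuts, gives

$$\sum_{\tau\le t}\delta_\tau\le8\,(27d\log5t)^{\frac{d-1}{d+1}}.$$

Together with Theorem 4.1, this proves the main result.

**Theorem 5.2.** *For adversarial convex $G$-Lipschitz costs and constraints, Algorithm 1 with Centroid satisfies for every $t\ge1$*

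$$\mathrm{Regret}_t\le GD(2\sqrt t+1),$$

$$\mathrm{CCV}_t\le GD\min\Big\{\sqrt{5t\log5t},\ \ 2+12\sqrt d\,\log5t,\ \ 2+8\,(27d\log5t)^{\frac{d-1}{d+1}}\Big\}.$$

*Moreover, $g_\tau(x_\tau)\le GD/\tau^2$ on all but at most $27d\log5t$ of the rounds $\tau\le t$.*

**Remark 5.3.** The policy is deterministic and never restarts. It stores one quadratic and $O(d\log t)$ halfspaces. Unlike the OGD version, it evaluates $d$-dimensional integrals exactly, and we make no claim about its running time.

## 6 Lower Bounds

In this section a policy may be randomized, may know $T$, and may observe the whole of $f_t$ and $g_t$ after playing. An *instance* is a sequence of $T$ pairs of convex $1$-Lipschitz functions, fixed in advance, with $\mathcal X_T^\star\ne\emptyset$.

The construction has logarithmically many phases, with costs that grow geometrically. The surplus from earlier phases is too small to let the learner avoid the low-cost region of the current phase. Constraints that arrive at random times then penalize it for being there.

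**Theorem 6.1.** *There are absolute constants $c,L_0>0$ with the following property. Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $R\ge1$, and suppose that $L=\log(T/R)\ge L_0$. If a policy has $\mathbb E\,\mathrm{Regret}_T\le R$ on every instance, then on some instance with affine constraints*

$$\mathbb E\,\mathrm{CCV}_T\ge\begin{cases}c\,\min\{\sqrt{TL},\ \sqrt d\,L\}&\text{if }d\ge32\log L,\\[2pt] c\,d^{-3/2}L^{\frac{d-1}{d+1}}&\text{if }d<32\log L.\end{cases}$$

The proof is in Appendix C.

**Remark 6.2.** Fix $\beta\in(1/2,1)$ and a regret budget $R$ with $4\sqrt T+2\le R\le T^\beta$. Our policy meets this budget on the unit ball, and $(1-\beta)\log T\le L\le\log T$. For large $T$, Theorems 5.2 and 6.1 show that the smallest achievable worst-case CCV is

$$\Theta_{d,\beta}\big((\log T)^{\frac{d-1}{d+1}}\big)\quad\text{for fixed }d,$$

$$\Theta_\beta\big(\min\{\sqrt{T\log T},\ \sqrt d\log T\}\big)\quad\text{for }d\ge32\log\log T.$$

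When $d$ grows but stays below $32\log\log T$, the two theorems differ by a factor of at most $O_\beta(d^{5/2})$.

## 7 Conclusion

A single anytime policy attains $O(\sqrt t)$ regret together with the minimax order of violation, both in fixed dimension and in all dimensions above $32\log\log T$. Two questions remain: the exact dependence on $d$ below that threshold, and whether logarithmic violation is possible at the per-round cost of gradient descent.

## Appendix A: Supporting Lemmas

We use two classical results.

**Grünbaum's inequality** (Grünbaum, 1960). A closed halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Borell–Brascamp–Lieb inequality** (Borell, 1975; Brascamp and Lieb, 1976). Let $S\subset\mathbb R^d$ be a convex body and $J$ an interval. If $F:S\times J\to(0,\infty)$ is continuous and jointly convex, then

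$$s\mapsto\Big(\int_SF(u,s)^{-(d+1)}\,du\Big)^{-1}$$

is convex on $J$. This is the case $\alpha=-1/(d+1)$ of the theorem that integrating an $\alpha$-concave function over $d$ variables, for $\alpha>-1/d$, gives an $\alpha/(1+d\alpha)$-concave function.

In the next two lemmas, $S\subset\mathbb R^d$ is a convex body and $\kappa>0$. The function $V(u)$ is $\kappa\|u\|^2$ plus an affine function, and is positive on $S$. We put

$$Z=\int_SV^{-(d+1)}\,du,\qquad x=\frac{\int_Su\,V^{-(d+2)}\,du}{\int_SV^{-(d+2)}\,du}.$$

**Lemma A.1 (Cuts).** *If $a\ne0$ and $H=\{u:\langle a,u-x\rangle\le0\}$, then*

$$\int_{S\cap H}V^{-(d+1)}\,du\le(1-1/e)Z.$$

*Proof.* Consider

$$\mathcal C=\{(wu,w):u\in S,\ 0\le w\le1/V(u)\}\subset\mathbb R^{d+1}.$$

The perspective $(y,w)\mapsto wV(y/w)$, extended by zero at the origin, is convex on the cone generated by $S\times\{1\}$. The set $\mathcal C$ is its sublevel set at height $1$, so $\mathcal C$ is convex. It is also compact and has non-empty interior.

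The map $(u,w)\mapsto(wu,w)$ has Jacobian $w^d$. Integrating over $w$ gives

$$\mathrm{vol}(\mathcal C)=\frac{Z}{d+1},\qquad\int_{\mathcal C}(y,w)\,dy\,dw=\frac1{d+2}\int_S(u,1)\,V(u)^{-(d+2)}\,du.$$

The centroid of $\mathcal C$ is therefore a multiple of $(x,1)$. It lies on the boundary of the halfspace $\{(y,w):\langle a,y-wx\rangle\le0\}$. By the same change of variables, the part of $\mathcal C$ in this halfspace has volume $\frac1{d+1}\int_{S\cap H}V^{-(d+1)}$. Grünbaum's inequality finishes the proof. ∎

The next lemma is a finite-step counterpart of a variance inequality of Bobkov and Ledoux (2009), which they also derive from the Borell–Brascamp–Lieb inequality.

**Lemma A.2 (Costs).** *For every $h\in\mathbb R^d$, the function*

$$W(u)=V(u)+2\langle h,u-x\rangle+\|h\|^2/\kappa$$

*is positive on $S$, and $\int_SW^{-(d+1)}\,du\le Z$.*

*Proof.* For $s\ge0$ let

$$F(u,s)=V(u)+2s\langle h,u-x\rangle+s^2\|h\|^2/\kappa.$$

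This is $\kappa\|u+sh/\kappa\|^2$ plus an affine function of $(u,s)$, so it is jointly convex. Let $s_0\in(0,\infty]$ be the first $s$ at which the continuous function $\min_{u\in S}F(u,s)$ vanishes, with $s_0=\infty$ if it never does.

For $s\in[0,s_0)$ put $I(s)=\int_SF(u,s)^{-(d+1)}du$. By the Borell–Brascamp–Lieb inequality, $1/I$ is convex. By the definition of $x$,

$$I'(0)=-2(d+1)\int_S\langle h,u-x\rangle V(u)^{-(d+2)}\,du=0.$$

Thus $1/I$ is non-decreasing, and $I(s)\le I(0)=Z$ on $[0,s_0)$.

Suppose that $s_0<\infty$. Fatou's lemma gives $\int_SF(u,s_0)^{-(d+1)}du\le Z$. Choose $u_0\in S$ with $F(u_0,s_0)=0$, and let $A>0$ be an upper bound for $F(\cdot,s_0)$ on $S$. For $0<r<1$, convexity gives $F(\cdot,s_0)\le rA$ on the subset $u_0+r(S-u_0)$ of $S$. Hence

$$Z\ge r^d\,\mathrm{vol}(S)\,(rA)^{-(d+1)},$$

which fails as $r\to0$. So $s_0=\infty$, and taking $s=1$ proves the lemma. ∎

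**Lemma A.3 (Packing).** *Let $y_1,\dots,y_M$ lie in the unit ball $\mathbb B\subset\mathbb R^d$. Suppose that $0<\|a_i\|\le1$ and $0<\delta_i\le1$ for all $i$, and that $\langle a_i,y_j-y_i\rangle\le-\delta_i$ whenever $i<j$. Then*

$$\sum_{i=1}^M\delta_i\le8M^{\frac{d-1}{d+1}}.$$

*Proof.* Normalizing $a_i$ preserves the hypothesis, so assume that $\|a_i\|=1$. Define the caps

$$C_i=\{y_i+w:\ w\in\mathbb B,\ \langle a_i,w\rangle>1-\delta_i\}\subset2\mathbb B.$$

If $j>i$, every $z\in y_j+\mathbb B$ has $\langle a_i,z-y_i\rangle\le1-\delta_i$. The caps are therefore disjoint.

Put $b=\delta_i/2$ and consider the ellipsoid of points

$$w=(1-b+bs)a_i+\sqrt b\,z,\qquad z\perp a_i,\quad s^2+\|z\|^2<1.$$

These points satisfy $\langle a_i,w\rangle>1-\delta_i$. By convexity of the square, they also satisfy $\|w\|^2\le1-b+bs^2+b\|z\|^2<1$. Hence $\mathrm{vol}(C_i)\ge b^{(d+1)/2}\,\mathrm{vol}(\mathbb B)$.

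Comparing volumes gives $\sum_i(\delta_i/2)^{(d+1)/2}\le2^d$. By Hölder's inequality,

$$\sum_i\delta_i\le2\cdot2^{\frac{2d}{d+1}}M^{\frac{d-1}{d+1}}\le8M^{\frac{d-1}{d+1}}.\qquad∎$$

## Appendix B: Proof of Theorem 5.1

We show by induction that $S_t$ is a convex body and that $V_t>0$ on $S_t$. This holds for $t=1$, since $S_1=\mathcal X$ and $V_1\ge1$. Assume that it holds through round $t$. Then $x_t$ is well defined and belongs to $S_t$.

**The candidate set.** Let $x^\star\in\mathcal X_t^\star$, and let $u$ belong to the subset $x^\star+t^{-2}(\mathcal X-x^\star)$ of $\mathcal X$. If round $\tau\le t$ has a cut, then $v_\tau=g_\tau(x_\tau)$. Convexity and the Lipschitz property give

$$v_\tau+\langle a_\tau,u-x_\tau\rangle\le g_\tau(u)\le g_\tau(x^\star)+t^{-2}\le\tau^{-2}.$$

So $u$ survives every cut. Consequently $S_{t+1}$ is a convex body, with

$$\mathcal X_t^\star\subseteq S_{t+1},\qquad\mathrm{vol}(S_{t+1})\ge t^{-2d}\,\mathrm{vol}(\mathcal X).\tag{9}$$

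In particular, $a_t\neq0$ if round $t$ has a cut.

**Positivity and admissibility.** Let

$$W_t(u)=V_t(u)+2\langle h_t,u-x_t\rangle+\|h_t\|^2/\kappa_t.$$

By Lemma A.2, $W_t>0$ on $S_t$. By (6), on $S_t$ we have

$$V_{t+1}=\frac{V_t+W_t}{2}+(\kappa_{t+1}-\kappa_t)\|u\|^2\ge\sqrt{V_tW_t}>0.\tag{10}$$

This completes the induction. Furthermore, every $u\in\mathcal X_t^\star$ lies in $S_t$ by (9), so

$$0<\frac{V_t(u)+W_t(u)}2=1+\kappa_t\|u\|^2+\sum_{\tau\le t}\Big(\langle h_\tau,u-x_\tau\rangle+\frac{\|h_\tau\|^2}{2\kappa_\tau}\Big).$$

Since $\|u\|^2\le1/2$, this implies (1).

**The number of cuts.** Let $Z_t=\int_{S_t}V_t^{-(d+1)}$. By (10), Cauchy–Schwarz and Lemma A.2,

$$Z_{t+1}^2\le\int_{S_{t+1}}V_t^{-(d+1)}\int_{S_{t+1}}W_t^{-(d+1)}\le Z_t\int_{S_{t+1}}V_t^{-(d+1)}.$$

The last integral is always at most $Z_t$. If round $t$ has a cut, it is at most $(1-1/e)Z_t$ by Lemma A.1. Since $Z_1\le\mathrm{vol}(\mathcal X)$,

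$$Z_{t+1}\le(1-1/e)^{M_t/2}\,\mathrm{vol}(\mathcal X).$$

On the other hand, (9) gives

$$Z_{t+1}\ge t^{-2d}\,\mathrm{vol}(\mathcal X)\,\Big(\max_{\mathcal X}V_{t+1}\Big)^{-(d+1)}.$$

These two bounds prove (7). ∎

## Appendix C: Proof of Theorem 6.1

### C.1 From chains to hard instances

Let $0<\gamma\le1$. A *$\gamma$-chain of length $K$ in $\mathbb R^m$* consists of points $p_1,\dots,p_{K+1}$ of norm at most $1/2$ and $1$-Lipschitz affine functions $\ell_1,\dots,\ell_K$ such that

$$\ell_j(p_j)=0,\qquad\gamma\le\ell_j(p_k)\le4\gamma(k-j)^2\qquad(1\le j<k\le K+1).\tag{11}$$

**Lemma C.1.** *Suppose that such a chain exists with $m\le d$. Put $N=\lfloor T/K\rfloor$, and let $n$ be an integer with $1\le n\le\min\{N,d-m+1\}$. Assume that*

$$100^KR/N\le\gamma/16.\tag{12}$$

*Then every policy as in Theorem 6.1 has $\mathbb E\,\mathrm{CCV}_T\ge K\gamma\sqrt n/32$ on some instance with affine constraints.*

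*Proof.* Write $x=(p,y)\in\mathbb R^m\times\mathbb R^{d-m}$, and let $\ell_k(x)$ mean $\ell_k(p)$.

**The instance.** Divide the first $KN$ rounds into consecutive phases $I_1,\dots,I_K$ of length $N$. Throughout phase $k$ the cost is

$$f_t(x)=100^{k-K}\,\ell_k(x)^+.$$

For each round, toss an independent coin with heads probability $\rho=n/(2N)$. Also draw independent uniform signs $\sigma_{k,i}$ for $k\le K$ and $i<n$. For $i\le n$, the constraint on the round of the $i$-th head of phase $k$, if there is one, is

$$g_{k,i}(x)=\frac{\gamma/2-\ell_k(x)}{2\sqrt n}-\frac{\sigma_{k,i}\,y_i}{2},$$

where the last term is omitted for $i=n$. All remaining costs and constraints are zero. Every function is convex and $1$-Lipschitz, and the whole sequence is drawn before play.

**Feasibility.** For $k\le K$ let $u_k=(p_k,y^k)$, where $y^k_i=\gamma\sigma_{k,i}/(2\sqrt n)$ for $i<n$ and the other coordinates of $y^k$ are zero. Let $u_{K+1}=(p_{K+1},0)$. All these points lie in the unit ball.

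By (11), $g_{k,i}(u_k)=0$ for $i<n$. For $j<k$ and $i\le n$,

$$g_{j,i}(u_k)\le\frac{\gamma/2-\gamma}{2\sqrt n}+\frac{\gamma}{4\sqrt n}=0.$$

In particular $u_{K+1}$ satisfies every constraint, so each realization is an instance.

**The regret guarantee.** Fix $k\le K$. Form a second sequence by replacing $g_{k,n}$, if it occurs, and all functions after phase $k$ by zero. The point $u_k$ is feasible for this sequence. Let $x_t'$ be the policy's actions on it, using the same random seed.

Apply the regret guarantee to each realization of the second sequence and average. The costs are non-negative and $\ell_k(u_k)=0$, so

$$100^{k-K}\sum_{t\in I_k}\mathbb E\,\ell_k(x_t')^+\le R+N\sum_{j<k}100^{j-K}\cdot4\gamma(k-j)^2.$$

Using (12) and $\sum_{i\ge1}i^2100^{-i}<1/64$, we obtain

$$\frac1N\sum_{t\in I_k}\mathbb E\,\ell_k(x'_t)^+\le\frac\gamma{16}+\frac\gamma{16}=\frac\gamma8.\tag{13}$$

**The violation.** For $t\in I_k$, let $E_t$ be the event that phase $k$ has fewer than $n$ heads before round $t$. Markov's inequality gives $\Pr(E_t)\ge1-\rho N/n=1/2$. On $E_t$ the two sequences agree before round $t$, so $x_t=x_t'$. Outside $E_t$ we have $g_t=0$.

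Condition on the policy's seed and on the coins and functions of the earlier rounds. This determines $x_t$ and $E_t$. The current coin and the next unused sign remain independent, with their original laws, so the sign term has mean zero. Therefore

$$\mathbb E\,g_t(x_t)^+\ge\mathbb E\,g_t(x_t)=\frac{\rho}{2\sqrt n}\,\mathbb E\Big[\mathbf 1_{E_t}\Big(\frac\gamma2-\ell_k(x_t')\Big)\Big]\ge\frac{\rho}{2\sqrt n}\Big(\frac\gamma4-\mathbb E\,\ell_k(x_t')^+\Big).$$

By (13), the expected violation in phase $k$ is at least

$$\frac{\rho N}{2\sqrt n}\cdot\frac\gamma8=\frac{\gamma\sqrt n}{32}.$$

Summing over $k$ gives the claimed bound on average over the random instance. Some realization therefore attains it. ∎

### C.2 Two chains

Set $K=\lfloor L/10\rfloor$. For $L_0$ large enough, $L/20\le K\le L-1$. Since $R\ge1$, we have $K\le T$, and hence $N\ge T/(2K)$. As $100^K\le e^{L/2}$,

$$100^KR/N\le Le^{-L/2}.\tag{14}$$

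**Case $d\ge32\log L$.** Let $m=\lceil d/2\rceil$, so that $m\ge16\log(K+1)$. Draw $K+1$ independent uniform vectors from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-m/8}\le(K+1)^{-2}$. A union bound shows that there are unit vectors $w_1,\dots,w_{K+1}$ with pairwise inner products at most $1/2$.

Put $p_k=w_k/2$ and $\ell_j(p)=1/2-\langle w_j,p\rangle$. Then $\ell_j(p_j)=0$, and $\ell_j(p_k)\in[1/4,1]$ for $j\ne k$. This is a chain with $\gamma=1/4$, and (14) implies (12) for large $L_0$.

Apply Lemma C.1 with

$$n=\min\{N,d-m+1\}\ge\tfrac12\min\{T/K,d\}.$$

It gives

$$\mathbb E\,\mathrm{CCV}_T\ge\frac{\min\{\sqrt{TK},\ \sqrt d\,K\}}{128\sqrt2},$$

which proves the first bound because $K\ge L/20$.

**Case $d<32\log L$.** Let $m=d$, $n=1$ and $q=\lceil(K+1)^{1/(d+1)}\rceil$. The grid

$$\{0,\dots,q-1\}^{d-1}\times\{0,\dots,q^2-1\}$$

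has $q^{d+1}\ge K+1$ points $(z,s)$. For $d=1$ the first factor is a single point.

Order the grid by following a snake path through level $s=0$, stepping up one level, following the same path backwards, and so on. Let $(z_k,s_k)$ be the $k$-th point. Consecutive points are grid neighbours, and $s_k$ is non-decreasing. Define

$$p_k=\frac1{4d}\Big(\frac{z_k}{q},\ \frac{\|z_k\|^2+s_k}{q^2}\Big),\qquad\ell_j(p)=\frac1{2\sqrt d}\Big\langle\Big(-\frac{2z_j}{q},\,1\Big),\ p-p_j\Big\rangle.$$

Since $\|z_k\|^2\le(d-1)q^2$ and $s_k\le q^2$, we have $\|p_k\|\le1/2$, and each $\ell_j$ is $1$-Lipschitz. Expanding the inner product gives

$$\ell_j(p_k)=\gamma\big(\|z_k-z_j\|^2+s_k-s_j\big),\qquad\gamma=\frac1{8d^{3/2}q^2}.$$

For $j<k$ the bracket is a positive integer. It is at most $(k-j)^2$, because $s_k-s_j$ is a non-negative integer and $\|z_k-z_j\|+(s_k-s_j)\le k-j$. Thus (11) holds.

Finally, $q\le2L^{1/(d+1)}$, so

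$$\gamma\ge\frac{1}{32\,d^{3/2}L^{2/(d+1)}}.$$

As $d<32\log L$, this is at least $L^{-2}$ once the absolute constant $L_0$ is large enough. Then (14) again implies (12), and Lemma C.1 gives

$$\mathbb E\,\mathrm{CCV}_T\ge\frac{K\gamma}{32}\ge c\,d^{-3/2}L^{\frac{d-1}{d+1}}.\qquad∎$$
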